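# The Utility of the Population of the (μ+1) ES on Multimodal Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evolution strategies keep a population largely in the hope of getting past local optima. For the elitist $(\mu+1)$ ES in $\mathbb R^n$, however, the existing runtime analyses only show what the population costs. Jägersküpper and Witt proposed a SPHERE function with a gap as a case where it might pay off, and left the proof open.

This paper answers their question for the unmodified algorithm with Gaussian mutations and the 1/5-rule. For every polynomial $\mu$ above some constant, the critical width of the gap is of order $\max\{\ln\mu,\sqrt{\ln n}\}/n$. The main result concerns arbitrary local optima. With a population of size $e^{\Theta(S)}$, the algorithm converges linearly to the global optimum of *every* function without plateaus that lies within a factor $e^{S/n}$ of a smooth, strongly convex function of bounded condition number. This holds for $S$ up to order $\sqrt{\ln n}$. Both the exponential dependence on $S$ and this range are shown to be best possible.

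## 1 Introduction

A standard argument for populations is that they help against local optima. In discrete search spaces, runtime analyses support it [13, 19]. The theory of evolution strategies (ESs) in $\mathbb R^n$ has mostly dealt with landscapes that have no local optima. Linear convergence is known for the $(1+1)$ ES on SPHERE [9, 1] and on strongly convex functions [16], and for strategies with recombination on unimodal scaling-invariant functions [18]. Gissler [8] admits multimodal functions, but starts close to the minimum that is approached. Global results exist for consensus-based relatives of ESs [7], and for a simulated annealing method designed for approximately convex functions [2].

For elitist strategies, the known runtime results on local optima are negative. Jägersküpper [10] bounds the chance that an isotropic mutation jumps over a gap. Jägersküpper and Storch [11] exhibit a cliff that traps the $(1+\lambda)$ ES but not the $(1,\lambda)$ ES.

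The $(\mu+1)$ ES was first analyzed by Jägersküpper and Witt [12], whose bound of $\Theta(\mu n)$ steps for halving the distance on SPHERE shows the population as a pure cost. The recent analysis of a homogeneous progress model by Lengler and Ravi [14] also points to $\mu=1$ as the best choice. The paper [12] ends with the function

$$f_s(x)=\begin{cases}|x|+s&\text{if }|x|<1,\\ |x|&\text{otherwise,}\end{cases}\qquad 0\le s<1.$$

Its authors expect the population to help in crossing the gap $1-s<|x|<1$. They leave open whether it stays diverse enough, and for which $s$.

We answer this question and the more general one behind it.

- **One gap.** For polynomial $\mu$ above some constant, the $(\mu+1)$ ES crosses the gap and converges linearly if $ns$ is at most a small multiple of $\max\{\ln\mu,\sqrt{\ln n}\}$. It is trapped if $ns$ is of larger order (Theorems 4 and 1). Thus a polynomial population crosses gaps that defeat the $(1+1)$ ES even with polynomially many restarts.
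- **Arbitrary local optima.** Let an adversary change every value of a smooth, strongly convex function by a factor of up to $e^{S/n}$. The least population size that guarantees linear convergence is $e^{\Theta(S)}$, for $S$ between a constant and order $\sqrt{\ln n}$. For $S$ of larger order, no polynomial size does (Theorems 3 and 2).

The main obstacle is the 1/5-rule. Its counters are inherited along lineages that selection has singled out, and the adversary decides which short mutations count as successes. Three observations deal with this.

1. On any function, $\sqrt\mu$ individuals are $\Omega(\mu\ln\mu)$ steps away from being discarded. A moving population therefore has a leading group whose survival does not depend on the perturbation.
2. This group moves almost as fast as a family tree can spread. A lineage that keeps up with it cannot be atypical in any other respect.
3. Of a mutation and its reverse, at least one is a success. For small mutation strengths, this forces the long-run success rate of such a lineage above $1/5$, whatever the function.

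We use family trees as in [19, 12], but none of the theorems of [12]. The view of a population as a branching random walk with selection, whose speed approaches that of the unselected walk, comes from [4, 3, 6]. The monotone couplings used in that theory are not available here. The change of measure along a path is standard [15]. The third observation is in the spirit of the Carne–Varopoulos bound for reversible chains [5].

Section 2 defines the setting, and Section 3 collects basic estimates. Section 4 contains the lower bounds. Section 5 studies the diversity and speed of the population, and Section 6 derives the upper bounds. Section 7 discusses the limits of the results.

## 2 Fitness Landscapes and Algorithm

An individual consists of a search point $x$, a mutation strength $\sigma$, and counters for good and bad mutations. A step of the $(\mu+1)$ ES of [12], minimizing $f$, is as follows.

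1. Pick a parent uniformly and let $y=x+\sigma m$, where $m$ is a standard Gaussian vector.
2. Increase the parent's good counter if $f(y)\le f(x)$, and its bad counter otherwise.
3. If the counters sum to $n$, halve the parent's $\sigma$ if fewer than $n/5$ mutations were good, and double it otherwise. Then reset the counters.
4. Add $y$ with a copy of the parent's updated strength and counters. Discard a worst individual, breaking ties uniformly.

Let $\kappa\ge1$ be a constant. Let $h\colon\mathbb R^n\to\mathbb R$ be differentiable, with minimum $h(x^*)=0$ and

$$|z|^2\le h(x+z)-h(x)-\langle\nabla h(x),z\rangle\le\kappa|z|^2\qquad\text{for all }x,z.\tag{1}$$

Put $r=\sqrt h$. Then $|x-x^*|\le r(x)\le\sqrt\kappa\,|x-x^*|$ and $2r\le|\nabla h|\le2\sqrt\kappa\,r$, and $\nabla h$ is $2\kappa$-Lipschitz. For SPHERE, $r(x)=|x|$.

**Definition.** A Borel function $f$ has *roughness* $S$ if $r\le f\le e^{S/n}r$ and every level set $\{f=c\}$ has volume zero.

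The algorithm only compares values, so strictly increasing transformations of such functions are covered too. In particular, we identify $f_s$ with $(f_s-s)/(1-s)$, which has roughness $-n\ln(1-s)$ with respect to SPHERE. Almost surely, ties occur only among initial individuals, and we break them by a random order fixed in advance.

We call $Y=-n\ln r$ the *height* and $F=-n\ln f$ the *fitness* of a point. Larger values are better, and

$$Y-S\le F\le Y.$$

The normalized strengths of an individual are $a=n\sigma/r(x)$ and $b=\sigma|\nabla Y(x)|$. They satisfy $a\le b\le\sqrt\kappa\,a$.

Throughout, $n$ is large, and $\mu$ and the length of the run are bounded by fixed polynomials. *With high probability* (w.h.p.) means with probability $1-n^{-\omega(1)}$. The letter $C$ denotes a sufficiently large constant. Constants may depend on $\kappa$ and on the constants in the initial conditions, but not on $n$, $\mu$, $S$ or $f$.

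Several lemmas assume bounds on the population during some period. They bound the probability that the assumption holds and the conclusion fails. We never condition on such an assumption.

## 3 Preliminaries

For a mutation from $x$ to $y$, let $\Delta=Y(y)-Y(x)$, and let $Z$ be the component of $m$ in the direction of $\nabla Y(x)$. The mutation is *regular* if $|Z|\le\ln n$ and $n/2\le|m|^2\le2n$. Put $\theta=1/(4\kappa)$.

**Lemma 1.** *Let $a\le(\ln n)^{1/3}$.*

*(a) A regular mutation has $bZ-\kappa a^2\le\Delta\le bZ-a^2/4+1$ and $|\Delta|\le2(b|Z|+\kappa a^2)\le\ln^2n$.*

*(b) If $0\le d/a=o(\ln n)$, then $\mathsf P\{\text{regular},\ \Delta\ge d\}\ge\exp(-O((1+a+d/a)^2))$.*

*(c) $\mathsf E[e^{\theta\Delta};\text{regular}]\le2e^{-a^2/(32\kappa)}$.*

**Proof:** By (1), $\Delta=-\frac n2\ln(1-2U/n)$, where $U=bZ-\vartheta a^2|m|^2/(2n)$ for some $\vartheta\in[1,\kappa]$. For a regular mutation, $U\le\Delta\le U+2U^2/n$, which gives (a). For (b), let $Z$ exceed $d/a+\kappa a$ by at most 1. Part (c) follows from (a) and $\mathsf E e^{\lambda Z}=e^{\lambda^2/2}$. □

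We run the algorithm in continuous time, letting each individual reproduce at rate 1. A period of length $t\ge n^{1/4}$ then contains $(1+o(1))\mu t$ steps w.h.p.

Each individual is the root of an infinite binary *family tree*. A node carries an individual, an independent Gaussian vector, and an independent exponential lifetime of mean 1. It is *alive* from its birth until the end of its lifetime, when it *splits* into two children. A *parent edge* leads to the updated parent and a *mutant edge* leads to the mutant. Both edges record the same mutation.

The algorithm is obtained by removing discarded nodes together with their subtrees. Nodes in the current population are *members*. A node is *real* if it is ever a member, and a path is real if all its nodes are. A *phase* consists of $n$ consecutive edges of a path, starting at a node whose counters are zero. Initial counters may be arbitrary, so a path may begin with an incomplete phase.

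The alive nodes of a tree form a Yule process of rate 1. The size of a Yule process of rate $p$ at time $t$ is geometric with mean $e^{pt}$. In particular,

$$\mathsf P\{\text{size}<j\}\le je^{-pt}.\tag{2}$$

We also need a maximal inequality. Fix $\lambda\in\mathbb R$, $\Lambda>0$ and $j$ roots. Consider only paths whose mutations are regular and are made by nodes with $\mathsf E[e^{\lambda\Delta};\text{regular}]\le\Lambda$. Let $W_t$ be the sum of $e^{\lambda\cdot(\text{height gained})}$ over those paths that end in a node alive at time $t$. Then $e^{-\Lambda t}W_t$ is a nonnegative supermartingale, so

$$\mathsf P\{W_t\ge ze^{\Lambda t}\text{ for some }t\}\le j/z.\tag{3}$$

**Lemma 2.** *W.h.p., all mutations of members are regular, and every path starting at a real node has the following properties.*

*(a) It has between $t/4$ and $7t$ splits in any period of length $t\ge n^{1/4}$ that it spans. Any $n$ consecutive lifetimes sum to at most $3n$.*

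*(b) Within a phase of strength $\sigma$ starting at a real node, it moves by at most $3\sigma n$.*

**Proof:** There are polynomially many real nodes, and the subtree of each is independent of the past at its birth. A sum of $j$ lifetimes lies outside $[j/6,3j]$ with probability at most $2\cdot0.41^j$. Summing over the at most $2^j$ paths and over $j\ge n^{1/5}$ gives (a). The displacement along a fixed part of a phase is a centered Gaussian vector with covariance at most $n\sigma^2I$. Its length exceeds $3\sigma n$ with probability at most $e^{-2n}$, and at most $2^{n+1}$ such paths start at a node. □

From now on, we take these properties for granted.

**Lemma 3.** *Let $a=O(1)$ initially, and let $0\le S'\le\sqrt{\ln n}$. As long as all good mutations of members have $\Delta\ge-S'$, w.h.p. all members have $a=O(\sqrt{S'+1})$.*

**Proof:** Let $A=C\sqrt{S'+1}$ exceed the initial values. For $A\le a\le(\ln n)^{1/3}$, Lemma 1(c) gives

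$$\mathsf E[e^{\theta\Delta};\text{regular}]\le\theta/20\quad\text{and}\quad\mathsf P\{\text{regular},\ \Delta\ge-S'\}\le10^{-4}.$$

Consider regular paths from a real node on which $a$ stays in this range. The probability that one of length at most $n$ gains height $n/10$ is at most $n(1+\theta/20)^ne^{-\theta n/10}$. The probability that one of length $n$ has $n/5$ mutations with $\Delta\ge-S'$ is at most $4^n10^{-4n/5}$. Both are exponentially small.

A maximal stretch of a real path with $a\ge A$ begins with $a\le2.1A$. Up to and including its first adaptation, $a$ grows by a factor of at most $2e^{0.1}$. Each later phase multiplies $a$ by at most $e^{0.1}$ and then halves it. Hence $a\le6A$. □

Let $L_t$ be the worst fitness of a member at time $t$. It is non-decreasing, and no node with $F>L_t$ is discarded up to time $t$.

**Lemma 4.** *Let $S=O(\ln n)$, and let all members have $a\le(\ln n)^{1/3}$. The following holds w.h.p.*

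*(a) For $t\ge n^{1/4}$, all members have $L_t\le F\le Y\le L_t+n^{1/3}$. Along a real path, the height never drops by more than $2n^{1/3}$.*

*(b) Let $S\le\sqrt{\ln n}/C$, and let $\Omega(1)\le a\le O(S+1)$ during a period of length $t\ge\sqrt n$. At its end, $L$ exceeds the best fitness at its beginning by at least $te^{-O((S+1)^2)}\ge tn^{-1/50}$.*

**Proof:** Let $y$ be the largest height of a member at some time. While $L<y-S$, no member of height at least $y$ is discarded. By Lemma 1(b), each produces another such member at rate $n^{-o(1)}$. By (2), $L\ge y-S$ holds w.h.p. after time $n^{1/4}/2$. Within time $n^{1/4}$, heights along real paths change by at most $7n^{1/4}\ln^2n$. Applying this at all integer times gives the first claim of (a). The second follows because $L$ is monotone.

In (b), the currently best member makes a mutation with $\Delta\ge S+1$ at rate $e^{-O((S+1)^2)}\ge n^{-1/100}$. Each such mutation raises the best fitness by at least 1. Apply Chernoff bounds and (a). □

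## 4 Lower Bounds on the Runtime

In this section, $r(x)=|x|$. A function has a *ledge* of width $H$ at $y$ if, up to a null set, the points with $y-H\le Y<y$ are better than all other points with $Y<y+H$. A population that lies entirely on a ledge can leave it only by a mutation with $\Delta\ge H$.

**Lemma 5.** *Consider a ledge of width $H\le n$ at $y$. Let $1/n\le A=O(1)$ and $z:=H/A\ge C\ln(2\mu)$. Let all initial heights be at most $y-H/2$, and let all members have $a\le A$ until one reaches height $y$. Then a member reaches height $y$ within $T$ steps with probability at most*

$$e^{-\Omega(z)}+Te^{-\Omega(z^2)}+n^{-\omega(1)}.$$

*For $\mu=1$, the first term can be omitted.*

**Proof:** By Lemma 1(a), the last two terms cover the occurrence of a mutation with $\Delta\ge H/8$. Suppose there is none. When a member $v$ first reaches height $y-H/2$, all heights are at most $y-3H/8$. For $\mu=1$, the population is now on the ledge.

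In general, consider the next $cz$ time units, for a small constant $c$. Apply (3) with $\lambda=\pm1/A$ and $\Lambda=O(1)$. Except with probability $2\mu e^{\Lambda cz-z/4}$, no real path changes its height by $H/4$ in this period. So no member reaches $y$, and all descendants of $v$ that are created lie on the ledge. Except with probability $\mu e^{-cz}$, the tree of $v$ has at least $\mu$ alive nodes at the end. A point on the ledge is discarded only if all members are on it. In either case, the population ends up on the ledge. □

**Theorem 1.** *Consider the $(\mu+1)$ ES on $f_s$, where $ns\ge C\ln(2\mu)$. Let all initial individuals have $|x|\ge2$ and $\sigma=O(|x|/n)$. The probability of finding a point with $|x|<1-s$ within $T=\mathrm{poly}(n)$ steps is at most*

$$e^{-\Omega(ns)}+Te^{-\Omega((ns)^2)}+n^{-\omega(1)}.$$

*This is $o(1)$ if also $ns=\omega(\sqrt{\ln n})$. For $\mu=1$, the first term can be omitted.*

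**Proof:** Since $2\sinh(s/3)<s$, there is a ledge of width $ns/3$ at 0. While all members have $|x|\ge1$, good mutations have $\Delta\ge0$, so $a=O(1)$ by Lemma 3. Apply Lemma 5. □

A single gap with $ns\ll\sqrt{\ln n}$ can be crossed by waiting for a long mutation. If such gaps recur, however, the waiting misleads the 1/5-rule.

**Theorem 2.** *Let $S\ge C\ln(2\mu)$ or $S=\omega(\sqrt{\ln n})$. There are a function of roughness $S$ and a point $x_0$ with the following property. If all individuals start at $x_0$ with strength $\sigma_0=|x_0|/n$ and zero counters, then w.h.p. no member halves the distance to the optimum within any given polynomial number of steps.*

**Proof:** We may replace $S$ by $\min\{S,\ln n\}$. Define the function by

$$F=Y+(Y\bmod S)-S.$$

It has a ledge of width $H=S/4$ at every multiple of $S$. Choose $x_0$ with height $-S/8$.

First let $S=\omega(\sqrt{\ln n})$. The population starts on a ledge. While it stays there, good mutations have $\Delta\ge0$, so $a=O(1)$ by Lemma 3. A step then leaves the ledge with probability $n^{-\omega(1)}$.

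Now let $C\ln(2\mu)\le S\le\ln n$, so that $\mu\le n^{1/100}$. Fix a small constant $\varepsilon>0$, and let $Y^*$ be the largest height of any member so far.

*Claim.* Let $\ln^{-2}n\le A\le4$, and let all members have $a\le A$ during a period of length at most $3n$. Then w.h.p. $Y^*$ gains at most $25\varepsilon An/\mu$. Moreover, no phase of a real path that lies in this period and has $a\ge A/16$ ends with a doubling.

Put $z=H/A$, and divide the steps into windows of length $R=\lceil\mu^2z/\varepsilon\rceil$. At the start of a window, some ledge is located at a height $y\in[Y^*+H/2,\,Y^*+5H]$. Let $p$ be the bound of Lemma 5 on reaching $y$ within the window. If this happens, we bound the gain by the sum of all $|\Delta|$. By Lemma 1(a) and the Cauchy–Schwarz inequality, the expected gain of $Y^*$ is at most

$$5H+O(RA\sqrt p)\le6\varepsilon AR/\mu^2$$

for large $C$. Here a window counts as zero if regularity or $a\le A$ fails in it. Each gain is at most $R\ln^2n\le n^{1/10}$, and there are at most $4\mu n$ steps. Azuma's inequality gives the first part of the claim.

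We always have $Y^*-L\le n^{1/3}+S$, by Lemma 4(a) and the common starting point. Hence the sum of the members' fitness values gains at most $26\varepsilon An$ in the period.

Let $A/16\le a\le A$. Given the component of $m$ orthogonal to $x$, we have $\partial\Delta/\partial Z=(1+o(1))a$ for regular mutations. A fitness gain in $[0,\delta A]$ confines $\Delta$ to three intervals of length at most $\delta A$. For a small absolute constant $\delta$, it therefore has probability at most $10^{-7}$. Since $4^n10^{-7n/10}$ is exponentially small, w.h.p. none of the phases in question contains $n/10$ such mutations.

A doubling thus needs $n/10$ mutations that improve on their parent by more than $\delta A$. Each of them raises the fitness sum by more than $\delta A$, and no step lowers it. This is impossible for $\varepsilon=\delta/300$, which proves the claim.

Let $j^*=\lfloor2\log_2\ln n\rfloor$, $\sigma_j=2^{-\min\{j,j^*\}}\sigma_0$ and $A_j=4\sigma_j/\sigma_0$. Call $[3nj,3n(j+1)]$ the $j$-th epoch. Until the distance is halved, all members have $|x_0|/2\le|x|\le2|x_0|$. We show by induction that all strengths in epoch $j$ are at most $\sigma_j$.

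Consider the first adaptation in epoch $j$ that results in a strength above $\sigma_j/2$. It is a doubling that ends a phase with $a\ge A_j/16$. During this phase, all strengths were at most $2\sigma_j$, so all members had $a\le A_j$. This contradicts the claim. Every real path that spans the epoch has an adaptation in it. So all strengths at its end are at most $\sigma_j/2\le\sigma_{j+1}$.

Up to the end of epoch $j^*$, the gain of $Y^*$ is at most $\sum_{j\le j^*}25\varepsilon A_jn\le n/2$. Afterwards, Lemma 5 applies with $z=\Omega(\ln^2n)$, so w.h.p. the further gain is at most $5H$. The total is less than $n\ln2$. □

## 5 The Diversity and the Speed of the Population

Let $\tau=(\ln\mu)/200$ and $M=\lceil\sqrt\mu\rceil$. Let $Q_t$ be the $M$-th best fitness of a member at time $t$. Like $L_t$, it is non-decreasing. The following lemma uses no property of the mutation operator or the function except the absence of ties.

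**Lemma 6.** *Let $\mu\ge C$. From any initial population, $Q_{2\tau}\ge L_{4\tau}$ holds with probability at least $1-\exp(-\mu^{1/20})$.*

**Proof:** The idea is that a path that escapes being discarded would also escape if it were traversed twice as fast.

Put $T=4\tau$, so that $e^T=\mu^{0.02}$. Condition on all Gaussian vectors. This fixes the fitness of every node and leaves only the lifetimes random. Let the *deadline* $d(v)$ be the first time at which all members are better than $v$. A node $v$ is a member at time $t$ exactly if it is alive at $t$, $d(v)>t$, and every proper ancestor $v'$ split no later than $d(v')$.

The deadlines depend on the lifetimes, so we treat all their possible values at once. Let $V$ be the set of nodes of depth at most $\ln\mu$, and let $J$ be minimal with $T2^{-J}\le1/\mu$. A *schedule* is a map

$$\delta\colon V\to\{0,\ T2^{-J},\dots,T/2,\ T,\ \infty\}$$

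that is monotone in the fitness order. There are at most $(|V|+1)^{J+2}=e^{O(\ln^2\mu)}$ schedules. Among the nodes $v\in V$ with $\delta(v)=\infty$, let

- $N(\delta)$ count those alive at time $T$ whose proper ancestors $v'$ all split by time $\delta(v')$;
- $N'(\delta)$ count those alive at time $T/2$ whose proper ancestors $v'$ all split by time $\delta(v')/2$.

A node $v$ of depth $j$ is counted by $N(\delta)$ with probability $p_v=e^{-T}\operatorname{vol}(D_v)$. Here $D_v\subseteq\{0<t_1<\dots<t_j\le T\}$ is the set of permitted splitting times. It is counted by $N'(\delta)$ with probability $e^{-T/2}\operatorname{vol}(D_v/2)\ge2^{-j}p_v$. Moreover,

$$\sum_v2^{\operatorname{depth}(v)}\,\mathsf P\{v\text{ is alive at }T\}=\mu e^{-T}\sum_j\frac{(4T)^j}{j!}=\mu^{1.06}.\tag{4}$$

The Cauchy–Schwarz inequality yields

$$(\mathsf EN(\delta))^2\le\mu^{1.06}\,\mathsf EN'(\delta).\tag{5}$$

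Call a node alive at time $T$ *exceptional* if it lies outside $V$ or its root split before time $1/\mu$. By (4), the expected number of exceptional nodes is at most $\mu^{1.06}2^{-\ln\mu}+2e^T\le\sqrt\mu$.

Each of our counts is a sum of $\mu$ independent terms, one per tree. Each term is at most the number of nodes of its tree alive at $T$, which is geometric with mean $\mu^{0.02}$. Truncate the terms at $\mu^{0.1}$ and apply Hoeffding's inequality. With probability at least $1-\exp(-\mu^{1/20})$, all counts, for all schedules, are within $\mu^{3/4}$ of their means.

On this event, define $\delta$ from the actual deadlines. Put $\delta(v)=\infty$ if $d(v)>T$, put $\delta(v)=0$ if $d(v)<T2^{-J}$, and otherwise round $d(v)$ up to the next permitted value. Every member at time $T$ that is not exceptional is counted by $N(\delta)$. Hence $\mathsf EN(\delta)\ge\mu/2$, where the expectation is that of the fixed schedule. By (5), $N'(\delta)\ge\mu^{0.94}/4-\mu^{3/4}\ge M$.

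Finally, $\min\{\delta(v'),T\}/2\le d(v')$ for all $v'\in V$. So every node counted by $N'(\delta)$ is a member at time $T/2$, and its deadline exceeds $T$. □

Lemma 6 gives the best members a lead in time. If the population is moving, this is also a lead in height, which keeps it moving.

Fix constants $\varepsilon\in(0,1/10]$ and $a_+>0$. We consider periods in which all members satisfy

$$a\le a_+\quad\text{and}\quad b\ge\beta.\tag{6}$$

*Block* $i$ is the period $[(i-1)\tau,i\tau]$, and its *gain* is the increase of $Q$ in it.

**Lemma 7.** *There is $b_0=b_0(\varepsilon,a_+)>0$ such that for each constant $\beta\in(0,b_0]$ there are constants $B\ge1$ and $C$ with the following property. Let $\ln\mu\ge C(S+1)$ and $D=B+S$, and assume (6). For each $i\ge3$, except with probability $\eta=2\exp(-\mu^{1/20})$: if block $i$ gains more than $D$, then block $i+1$ gains at least $(\sqrt e-\varepsilon)\beta\tau>D$.*

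**Proof:** Let any node that violates (6) mutate with normalized strength $a_+$ instead. This does not affect the run while the members satisfy (6). So we may assume (6) for all nodes.

Call a path from a given root to a node alive at time $\tau$ *leading* if, at every time $t\le\tau$, it has gained height at least $(\sqrt e-\varepsilon/2)\beta t-B$. We first show that the expected number of leading paths is at least 2.

This expectation is $e^\tau$ times the probability that a random path is leading, where parent edges and mutant edges each occur at rate 1. Change the law of this path by multiplying the intensity of mutant edges by a weight $w\ge0$ that depends on the node and the mutation. The new law $\hat{\mathsf P}$ has density $e^{\tau-X_\tau}$, where

$$X_t=\int_0^t\mathsf E[w]\,dt'-\sum_{\text{mutant edges up to time }t}\ln w$$

and $\mathsf E$ refers to one mutation of the current node. So the expected number of leading paths is at least $\hat{\mathsf E}[e^{X_\tau};\text{leading}]$. Under $\hat{\mathsf P}$, the height has drift $\mathsf E[w\Delta]$ and $X$ has drift $\mathsf E[w-w\ln w]$.

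Choose $\lambda<1$ with $\lambda e^{\lambda^2/2}>\sqrt e-\varepsilon/8$, and put $a_1=\varepsilon/(32\kappa)$. Irregular mutations get weight 0. For regular ones there are two cases.

- If $a\le a_1$, let $w=e^{\lambda Z}$. By Lemma 1(a), the height has drift at least $(\sqrt e-\varepsilon/4)b$. The drift of $X$ is $(1-\lambda^2)e^{\lambda^2/2}+o(1)$.
- If $a>a_1$, let $w=\mathbb 1\{\Delta\ge1\}$. By Lemma 1(b), both drifts are at least a constant $p=p(\varepsilon,a_+)>0$.

Put $b_0=\min\{p/2,a_+\}$. Then the height always has drift at least $(\sqrt e-\varepsilon/4)\beta$, and $X$ has drift $\Omega(1)$. The martingale parts of both processes have variance $O(t)$. Apply Doob's inequality on dyadic time intervals. For large $B$, with probability at least $1/2$ the path is leading and $X_\tau\ge\Omega(\tau)-B$. The expectation is therefore at least 2 if $C$ is large.

Apply this to the $M$ best members at time $i\tau$, whose heights are at least $Q_{i\tau}$. Their trees are independent. By truncation and Hoeffding's inequality as in Lemma 6, they contain at least $M$ leading paths, except with probability $\eta/2$. All nodes on these paths have $F\ge Q_{i\tau}-D$.

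Lemma 6, applied at time $(i-3)\tau$, gives $L_{(i+1)\tau}\le Q_{(i-1)\tau}$ except with probability $\eta/2$. If block $i$ gains more than $D$, the right side is less than $Q_{i\tau}-D$. Then no node on a leading path is discarded. So block $i+1$ gains at least $(\sqrt e-\varepsilon/2)\beta\tau-D$. For large $C$, we have $D\le\varepsilon\beta\tau/2$. □

**Lemma 8.** *In the setting of Lemma 7, let also $S\le\sqrt{\ln n}/C$. Then w.h.p. $Q$ gains at least $(\sqrt e-8\varepsilon)\beta\sqrt n$ in a period of length $\sqrt n$.*

**Proof:** Again assume (6) for all nodes. Let $J$ be a large constant. From any population, one of the next $J$ blocks gains more than $D$ with probability at least $p=e^{-O((S+1)^2)}$.

To see this, let $Q$ denote the present value. With such a probability, within one time unit the currently best member creates a mutant with $F>Q+JD$ by a mutation with $\Delta>JD+S$. Its descendants via parent edges and mutant edges with $\Delta\ge0$ dominate a Yule process of constant rate. By (2), with probability at least $1/2$ they number at least $M$ at the end of the $J$ blocks. All of them have $F>Q+JD$. If the blocks gained at most $JD$ in total, none of these nodes would be discarded, a contradiction.

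Form groups of $R=\lceil J/(\varepsilon^2p)\rceil$ blocks. For large $C$, we have $R\eta\le\varepsilon$ and $R\tau\le n^{1/4}$. Whatever the past, with probability at least $1-2\varepsilon$ one of the blocks $3,\dots,\lfloor\varepsilon R\rfloor$ of a group gains more than $D$ and no exception of Lemma 7 occurs in the group. The group then gains at least $(1-\varepsilon)(\sqrt e-\varepsilon)\beta R\tau$. By Chernoff bounds, w.h.p. at least a $(1-3\varepsilon)$-fraction of the groups do so. □

We now turn this into a statement on single paths. For a point $x_0$, write $\nabla Y(x_0)=Gu$ with $|u|=1$. By (1), there is a constant $\varepsilon'>0$ such that, on the ball $\mathcal N(x_0)$ of radius $\varepsilon'r(x_0)$ around $x_0$,

$$|\nabla Y-Gu|\le\varepsilon G\quad\text{and}\quad|r/r(x_0)-1|\le\varepsilon.$$

A phase with strength $\sigma$, displacement $\xi$ and duration $t$ has the *score* $\langle u,\xi\rangle/\sigma-\sqrt e\,t$.

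**Lemma 9.** *Fix a constant $b_->0$, and let $\ln\mu\ge C(S+1)$ and $S\le\sqrt{\ln n}/C$. Assume the conclusion of Lemma 4(a). W.h.p., a phase of a real path has score at least $-40\varepsilon n$ whenever*

- *it stays in $\mathcal N(x_0)$ and has $b_-\le\sigma G\le b_0$, and*
- *all members have $a\le a_+$ and $b\ge(1-\varepsilon)\sigma G$ during the phase, except within time $\sqrt n$ of its ends.*

**Proof:** Apply Lemma 8 to all periods $[j\sqrt n,(j+1)\sqrt n]$ and to a finite geometric grid of values $\beta$ with ratio $1-\varepsilon$. During the phase, $Q$ gains at least $(\sqrt e-8\varepsilon)(1-2\varepsilon)\sigma Gt-o(n)$. By Lemmas 2 and 4(a), so does the height of the path.

On the other hand, $|\xi|\le3\sigma n$. Integrating $\nabla Y$ along $\xi$ bounds the gain by $G\langle u,\xi\rangle+3\varepsilon G\sigma n$. Divide by $\sigma G$ and use $t\le3n$. □

Let $\tilde{\mathsf P}$ be the law of the following random path from a node at $x_0$ with zero counters. With probability $1/(1+\sqrt e)$, the next edge is a parent edge with $m\sim N(0,I)$. Otherwise, it is a mutant edge with $m\sim N(u,I)$.

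A lifetime $\ell$ has $\mathsf Ee^{-\sqrt e\,\ell}=1/(1+\sqrt e)$. Also, $e^{\langle u,m\rangle}$ times the density of $N(0,I)$ is $\sqrt e$ times that of $N(u,I)$. Let $\mathcal E$ be a property of paths with a fixed number of phases that does not involve lifetimes. Then the expected sum of $e^{\text{total score}}$ over the paths with this property equals $\tilde{\mathsf P}\{\mathcal E\}$. Hence

$$\mathsf P\{\text{some path with property }\mathcal E\text{ has total score}\ge-z\}\le e^z\,\tilde{\mathsf P}\{\mathcal E\}.\tag{7}$$

Together, Lemma 9 and (7) control the bias introduced by selection.

## 6 Upper Bounds on the Runtime

**Theorem 3.** *Let $f$ be any function of roughness $S\ge1$, and let*

$$CS\le\ln\mu\le\frac{\ln n}{CS}.$$

*Let all initial individuals have $\sigma=\Theta(|x-x^*|/n)$, and let $1\le k=\mathrm{poly}(n)$. Then w.h.p., after $e^{CS^2}\mu nk$ steps, all members have $f$-values of at most $2^{-k}$ times the best initial value.*

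The range for $\ln\mu$ is nonempty exactly if $S\le\sqrt{\ln n}/C$, and then $e^{CS^2}\le n^{1/C}$. For every constant $S$, a population of constant size achieves runtime $O(nk)$, the order that the $(1+1)$ ES needs on SPHERE itself.

**Proof:** Good mutations have $\Delta\ge-S$, so $a=O(\sqrt S)$ by Lemma 3. By Lemma 4(b), it suffices to show that $a$ stays above a positive constant.

Let $K$ be the absolute constant of Lemma 11 below. Put $\varepsilon=1/(3200(K+1))$ and $a_+=1$. Choose a constant $a_0\le1/2$ below all initial values of $a$, such that $\sqrt\kappa\,a_0\le b_0$ and $(3K+4)a_0\le\varepsilon'$. Put $a_-=2^{-K-4}a_0$ and $b_-=a_-/2$.

Suppose that some member has $a<a_-$, and consider the first time this happens. Let $\sigma'$ be its strength and $r'$ its value of $r$. By Lemma 4(a), all its ancestors have $r\ge r'/2$. So its root has strength above $2^{K+3}\sigma'$.

On the path from the root, take the last phase of strength $\sigma_0:=2^{K+1}\sigma'$. It starts at a point $x_0$ with $a\le a_0$, and at least $K$ complete phases follow it. Let $\sigma_1,\dots,\sigma_{K+1}$ be the strengths that result from these $K+1$ phases. By the choice of $\sigma_0$ and Lemma 2(b), this part of the path has the property

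$$\mathcal E:\quad\sigma_1,\dots,\sigma_{K+1}\le\sigma_0,\ \text{ and the path stays within }3(K+1)\sigma_0n\text{ of }x_0.$$

Consider a time in the phase of strength $\sigma_i$ that is more than $\sqrt n$ away from its ends. The path is then at least $\sqrt n/4$ edges away from both ends. By Lemma 10 below, all members descend from a node of this path, each by at most $7n^{1/4}$ edges. Hence they all have strength $\sigma_i$ and lie within $\sigma_0n$ of the path, so they lie in $\mathcal N(x_0)$.

Lemma 9 thus applies to all $K+1$ phases, and their total score is at least $-n/80$. Lemma 11 states that $\tilde{\mathsf P}\{\mathcal E\}\le e^{-n/40}$. By (7), such a path starts at a given real node with probability at most $e^{-n/80}$. There are only polynomially many real nodes. □

It remains to prove the two lemmas. The first is the only place where the full upper bound on $\mu$ is needed.

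**Lemma 10.** *In the setting of Theorem 3, assume $a_-\le a\le O(\sqrt S)$ for all members. Then w.h.p., at every time $t\ge n^{1/4}$, all members descend from a single node born after time $t-n^{1/4}$.*

**Proof:** We describe a trial of length $O(\ln\mu)$ in which one node takes over the population with probability $e^{-O(S\ln\mu)}\ge n^{-1/10}$, whatever the past. This suffices, since $n^{1/5}$ trials fit into time $n^{1/4}$.

Let $y$ be the largest height. With probability $e^{-O(S^2)}/\mu$, the next step occurs within one time unit and creates a mutant $v_0$ of height at least $y+S+4/\theta$. Restart the clock, and let $a$ be the normalized strength of $v_0$. On regular paths from $v_0$ with at most $\sqrt n$ edges, the normalized strength stays in $[a/3,3a]$. All real paths from $v_0$ during the trial are of this kind.

Let $\ell=\lceil(C_1+7/\theta)\ln\mu\rceil$ for a large constant $C_1$. Choose a constant $\zeta\le\theta/2$ with $\zeta\ell\le\frac12\ln\mu$. We require four events.

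1. The regular paths from the other members always satisfy $\sum e^{\theta(Y-y)}\le2\mu e^{2t}$. By (3) and Lemma 1(c), this has probability at least $1/2$.
2. On the path $v_0,\dots,v_\ell$ of mutant edges, each edge takes time at most $\zeta$, is regular, and gains height at least $1+a^2$. By Lemma 1(b), this has probability $e^{-O(S\ell)}$.
3. The $\ell$ subtrees that branch off this path have fewer than $\mu/2$ alive nodes at time $\zeta\ell$. The expected number is at most $\ell\sqrt\mu$, so this has probability at least $1/2$.
4. At time $2\ln\mu$, the subtree of $v_\ell$ has at least $\mu$ alive nodes, and no path of the above kind in it has lost height $C_1(1+a^2)\ln\mu$ so far. By (2), and by (3) with $\lambda=-1/(1+a^2)$ and $\Lambda=O(1)$, this has probability at least $1/2$.

Given the path in 2, the other three events concern independent subtrees. Suppose all four occur.

For $j<\ell$, the node $v_j$ has $F\ge y+4/\theta+j$ and splits by time $(j+1)\zeta$. By 1, at most $2\mu/e^2$ descendants of the other members are that good until then. By 3, fewer than $\mu$ individuals in total are better than $v_j$. So $v_j$ is not discarded, and $v_\ell$ is created.

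Up to time $2\ln\mu$, the descendants of the other members have $F\le y+6\ln\mu/\theta$, while those of $v_\ell$ have $F\ge y+7\ln\mu/\theta$. If one of the former were still a member at that time, none of the latter would have been discarded. This contradicts 4. □

The second lemma holds for every Borel function, without any bound on the roughness.

**Lemma 11.** *There is an absolute constant $K$ such that $\tilde{\mathsf P}\{\mathcal E\}\le e^{-n/40}$ for large $n$, for every Borel function $f$, every $x_0$ and $\sigma_0$, and every unit vector $u$.*

**Proof:** For $0<q\le1$, define an operator on $L^2(\mathbb R^n)$ by

$$(\mathcal T_{\sigma,q}\varphi)(x)=\frac{q^{-1/5}}{1+\sqrt e}\,\mathsf E\Big[q^{\mathbb 1\{f(y)\le f(x)\}}\big(\varphi(x)+e^{\langle u,m\rangle}\varphi(y)\big)\Big],\qquad y=x+\sigma m.$$

Then $\mathcal T_{\sigma,q}^n\varphi(x)=\tilde{\mathsf E}[q^{g-n/5}\varphi(\text{endpoint})]$ for a phase starting at $x$, where $g$ is its number of good mutations. The operator $\mathcal T_{\sigma,1}$ is an average of translations and has norm at most 1.

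We bound $\langle\varphi,\mathcal T_{\sigma,q}\varphi\rangle$ for $\varphi\ge0$. The map $(x,m)\mapsto(y,-m)$ preserves the product of Lebesgue and Gaussian measure, so we may average the integrand with its image. At least one of $f(y)\le f(x)$ and $f(x)\le f(y)$ holds. Write $z=\langle u,m\rangle$. Apart from the constant prefactor, and up to exchanging $x$ and $y$, the sum of the two integrands is at most

$$q\varphi(x)^2+\varphi(y)^2+\big(e^{|z|}+qe^{-|z|}\big)\varphi(x)\varphi(y).$$

The larger eigenvalue of this quadratic form is

$$\rho_q(z)=\frac{1+q}2+\frac12\sqrt{(1-q)^2+\big(e^{|z|}+qe^{-|z|}\big)^2}.$$

It follows that

$$\langle\varphi,\mathcal T_{\sigma,q}\varphi\rangle\le\psi(q)\|\varphi\|^2,\qquad\psi(q)=\frac{q^{-1/5}\,\mathsf E\rho_q(z)}{1+\sqrt e}.$$

Since $z$ is standard normal, $\psi(1)=1$. With $\Phi$ the normal distribution function,

$$\psi'(1)=\frac{1/2+\sqrt e\,\Phi(-1)}{1+\sqrt e}-\frac15=0.2875\ldots-0.2>0.\tag{8}$$

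So there are absolute constants $q<1$ and $\gamma>0$ with $\psi(q)=e^{-\gamma}$.

The numerical radius of a bounded operator on a complex Hilbert space is $\nu(\mathcal T)=\sup_{\|\varphi\|=1}|\langle\varphi,\mathcal T\varphi\rangle|$. It satisfies $\|\mathcal T\|\le2\nu(\mathcal T)$ and Berger's power inequality $\nu(\mathcal T^n)\le\nu(\mathcal T)^n$ (see [17]). Our operator preserves positivity, so it is enough to take the supremum over $\varphi\ge0$. Therefore

$$\|\mathcal T_{\sigma,q}^n\|\le2e^{-\gamma n}.\tag{9}$$

Fix one of the at most $2^{K+1}$ sequences $\sigma_1,\dots,\sigma_{K+1}$ allowed by $\mathcal E$. Since $\sigma_{K+1}\le\sigma_0$, at least $(K-1)/2$ of the phases $1,\dots,K$ end with a halving. Let $\mathcal B$ be the ball of radius $3(K+1)\sigma_0n$ around $x_0$. Let $\varphi(x)$ be the $\tilde{\mathsf P}$-probability that phases $1,\dots,K$, started at $x$, follow the sequence and end in $\mathcal B$.

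A halving implies $q^{g-n/5}\ge1$. Hence $\varphi\le\mathcal T_1^n\cdots\mathcal T_K^n\mathbb 1_{\mathcal B}$, where $\mathcal T_i=\mathcal T_{\sigma_i,q}$ for halving phases and $\mathcal T_i=\mathcal T_{\sigma_i,1}$ otherwise. By (9),

$$\|\varphi\|\le2^Ke^{-\gamma n(K-1)/2}\operatorname{vol}(\mathcal B)^{1/2}.$$

Phase 0 serves to spread out the starting point. By Hoeffding's inequality, it has at least $n/2$ mutant edges, except with probability $e^{-0.029n}$. Given their number $j\ge n/2$, its endpoint is Gaussian with covariance $j\sigma_0^2I$. The squared $L^2$-norm of this density is at most $(2\pi n\sigma_0^2)^{-n/2}$. A ball of radius $R$ has volume at most $(2\pi e/n)^{n/2}R^n$, and $3\sqrt e<5$. The Cauchy–Schwarz inequality now gives

$$\tilde{\mathsf P}\{\mathcal E\}\le2^{K+1}\Big(e^{-0.029n}+2^K\big(5(K+1)\big)^{n/2}e^{-\gamma n(K-1)/2}\Big).$$

Choose $K$ with $\gamma(K-1)\ge\ln(5(K+1))+2$. □

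We return to $f_s$. Here the population picks up speed before it meets the gap, and every large enough polynomial size is covered.

**Theorem 4.** *Consider the $(\mu+1)$ ES on $f_s$, where $C\le\mu=\mathrm{poly}(n)$ and*

$$ns\le\max\{\ln\mu,\sqrt{\ln n}\}/C.$$

*Let all initial individuals have $2\le|x|=O(1)$ and the same strength $\sigma=\Theta(1/n)$. Then for $1\le k=\mathrm{poly}(n)$, w.h.p. all members have $|x|\le2^{-k}$ after $O(\mu nk)$ steps.*

**Proof:** We first consider SPHERE, where $S=0$.

*Claim.* Suppose that initially $a=\Theta(1)$, all distances agree up to a constant factor, and all ratios of strengths are powers of 2. Then w.h.p. $a=\Theta(1)$ holds throughout. By Lemma 4(b), $L$ then grows at rate $\Omega(1)$.

Lemma 3 provides a constant upper bound $a_+$. Let $\varepsilon=10^{-3}$, and let $a_0$ be a sufficiently small constant. Let $d_t$ be the largest distance of a member, which is non-increasing. Consider the first time $t$ at which some member has strength below $a_0d_t/n$. At this time a phase of some strength $\sigma$ ends with a halving, and this phase is complete because $a_0$ is small. All earlier members had strengths above $\sigma/2$, hence at least $\sigma$.

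Let $x_0$ be the start of the phase. The path moves by at most $3\sigma n\le6a_0d_t$. By Lemma 4(a), it stays in $\mathcal N(x_0)$ and has $a_0/2\le\sigma G\le3a_0$. By the same lemma, all members in the relevant period have $b\ge(1-\varepsilon)\sigma G$. So the score of the phase is at least $-n/25$ by Lemma 9.

Under $\tilde{\mathsf P}$, a mutation made in $\mathcal N(x_0)$ has a component $Z$ with nonnegative mean. It is good if $Z\ge a|m|^2/(2n)$, which has probability at least $0.45$ for small $a_0$. By Azuma's inequality, a phase stays in $\mathcal N(x_0)$ and ends with a halving with $\tilde{\mathsf P}$-probability at most $e^{-n/8}$. Now (7) proves the claim.

Next consider $f_s$, which has roughness $S\le2ns$. Let $t_0$ be the first time a mutant with $|y|<1$ is created. Until then, the run agrees with a run on SPHERE. So $t_0=O(n)$, and $a=\Theta(1)$ before $t_0$. By Lemma 2, $a$ changes by a factor of at most 3 along real paths in $[t_0,t_0+\sqrt n]$. By Lemma 4(a), $L_{t_0}\ge-2n^{1/3}$. We show that $L_{t_0+\sqrt n}>0$.

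If $\ln\mu\le\sqrt{\ln n}$, this follows from Lemma 4(b).

Otherwise, $S\le2\ln\mu/C$ and $\eta=n^{-\omega(1)}$. So w.h.p. the implication of Lemma 7 holds for all blocks up to time $t_0+\sqrt n$, with a suitable constant $\beta$. The blocks from the third to the last one before $t_0$ gain at least $n/2$ in total, and there are $O(n/\tau)$ of them. Hence one of them gains $\Omega(\tau)$, which exceeds $D=B+S$ for large $C$. Every later block then gains $\Omega(\tau)$ as well. Thus $Q$ gains $\Omega(\sqrt n)$ in $[t_0,t_0+\sqrt n]$, and Lemma 4(a) gives $L_{t_0+\sqrt n}>0$.

This means that all members have $|x|<1-s$. From then on, the run again agrees with a run on SPHERE. The population satisfies the assumptions of the claim, which finishes the proof. □

## 7 Discussion

For an explicit separation, take $\mu=n$ and $s=c\ln n/n$ with a small constant $c$. By Theorem 4, the $(\mu+1)$ ES passes the gap within $O(n^2)$ steps. By Theorem 1, the $(1+1)$ ES fails w.h.p. in each of polynomially many runs of polynomial length. This is the kind of advantage anticipated in [12].

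The loss of diversity observed in [12] is consistent with this. By Lemma 4, all distances agree up to a factor $1+o(1)$. What matters is a relative spread of order $\ln\mu/n$, which a moving population maintains by itself.

The numerical value of the constant in the 1/5-rule plays a role. By (8), the proof of Lemma 11 works for any target success rate below $0.2875\ldots$ It covers $1/5$ and $1/4$, but not $1/3$.

The results have several limits. We have not proved Theorem 3 for $\ln\mu>\ln n/(CS)$; this would follow from Lemma 10 for larger populations. The restriction does not affect the least sufficient population size, nor the largest roughness that some polynomial size can handle. We do not claim that the factor $e^{CS^2}$ is tight, and the constants are far from practical values. Finally, the lower bounds concern this algorithm with the 1/5-rule, and Theorem 2 uses a worst-case starting point. Other step-size rules or non-elitist selection may tolerate more.

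## Conclusion

We have determined, up to constant factors, what the population of the $(\mu+1)$ ES achieves against local optima. On the function proposed by Jägersküpper and Witt, the critical gap has width of order $\max\{\ln\mu,\sqrt{\ln n}\}/n$. Against arbitrary relative perturbations of size $S/n$, a population of size $e^{\Theta(S)}$ is necessary and sufficient for linear convergence, up to the limit $S=\Theta(\sqrt{\ln n})$.

Two of the tools, Lemmas 6 and 11, hold for essentially arbitrary fitness functions. They may therefore be useful for other steady-state algorithms and for other success-based parameter rules.
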